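# Learning Decision Trees in Almost Polynomial Time under Every Product Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a decision tree from a black-box classifier is a basic task in interpretable machine learning. Under the uniform distribution on the Boolean cube, Blanc, Lange, Qiao and Tan showed that trees of size $s$ are properly learnable with membership queries in almost polynomial time. Their analysis requires all long paths to be improbable, which fails for skewed features. For general product distributions, the best known running time has remained quasi-polynomial. We remove this restriction. Our algorithm properly learns size-$s$ trees to error $\epsilon$, under any unknown product distribution on $\{0,1\}^d$, in time $\mathrm{poly}(d)\cdot s^{O(\log((\log s)/\epsilon))}$, whatever the marginals. In the same time, it learns threshold trees over ordinal or real-valued features by trees with interval tests. The method adapts influence-based pruning from features to ranges of feature values. We also prove that the full guarantee known for the uniform distribution, which is agnostic and returns a tree of size $s$, cannot be extended. Under the randomized Exponential Time Hypothesis, it requires time $s^{\tilde\Omega(\log s)}$ for biased features, even at constant error.

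## 1 Introduction

Decision trees are among the few predictive models that a user can inspect directly. For this reason, they are often fitted to other classifiers, which serve as oracles that label any requested instance. The theoretical counterpart of this practice is *proper learning with membership queries*. The learner may query a function $f$ computed by an unknown tree with at most $s$ leaves, and must return a tree $h$ such that

$$\mathbb P_{x\sim\mathcal D}[h(x)\neq f(x)]\le\epsilon. \tag{1}$$

For $d$ Boolean features, the 1989 algorithm of Ehrenfeucht and Haussler [8] achieves (1) under any distribution in time $d^{O(\log s)}$ for constant $\epsilon$. Blanc, Lange, Qiao and Tan [2] reduced this quasi-polynomial bound to $\mathrm{poly}(d)\cdot s^{O(\log\log s)}$ when $\mathcal D$ is uniform. Their proof rests on two facts. The target can be truncated at depth $\log(s/\epsilon)$, and only polylogarithmically many features are influential enough to be worth testing at each node.

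Both facts fail for skewed features. For example, consider a lending model that screens $d$ independent warning flags, each raised with probability $1/d$, and approves an applicant when none is raised. This tree has $d+1$ leaves. Yet every accurate approximation has depth $\Omega(d)$, and every feature has influence $O(1/d)$. In a general tree, each raised flag may start a further screening, and rare and common tests may alternate at many scales. Numerical features behave in the same way, since a threshold can isolate an arbitrarily thin tail. To our knowledge, no bound better than quasi-polynomial was known for arbitrary product distributions, including in recent work devoted to that setting [20].

A related approach appears in a different problem. Koriche and Bounia [13] compute near-optimal global explanations under product distributions in a time that does not depend on the marginals. They identify the relevance of a feature set with its spectral energy, bound the total influence, discard the features of low influence, and search among the others. We apply pruning by influence to *cells*, that is, to ranges of values of a single feature. There may be many influential features, but only about $(\log s)/p$ influential cells of probability $p$. We show that some cell, of some probability $p$, simplifies the tree by a factor roughly proportional to $1/p$. The number of candidates is thus offset by the progress that the right candidate makes.

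This yields a proper learner with running time $\mathrm{poly}(d)\cdot s^{O(\log((\log s)/\epsilon))}$ for every product distribution on $\{0,1\}^d$ (Theorem 1). The distribution need not be known, and the target may have any depth. The same algorithm handles ordinal and real-valued features, where it returns a tree whose tests have the form $x_i\in J$ for an interval $J$.

The tree that we return may be larger than the target, and we assume that the target is exactly a small tree. The algorithm of [2] needs neither concession. We complement the upper bound by proving that at least one of them is necessary for biased features, under the randomized Exponential Time Hypothesis (Theorem 2).

## 2 Related Work

With membership queries and unrestricted hypotheses, decision trees are learnable in polynomial time. This was shown for the uniform distribution by Kushilevitz and Mansour [14], for arbitrary distributions by Bshouty [6], and for ordered finite domains by Beimel and Kushilevitz [1]. None of these algorithms returns a tree.

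For tree hypotheses under the uniform distribution, quasi-polynomial algorithms were given by Mehta and Raghavan [16] and by Blanc, Lange and Tan [4]. The algorithm of [2] runs in time $\tilde O(d^2)\cdot(s/\epsilon)^{O(\log((\log s)/\epsilon))}$; see [3] for a survey. Beyond the uniform case, top-down induction has been analyzed for monotone targets over real-valued features [5] and for general product spaces [20], with bounds no better than quasi-polynomial in $s$. Koch, Strassle and Tan proved superpolynomial lower bounds for distribution-free proper learning [11], and NP-hardness of returning a size-$s$ tree with queries [12]. Like [12], our lower bound starts from vertex cover, but it uses independent, identically distributed features and constant error.

Several of our ingredients are borrowed. Pruning by influence goes back to Gopalan, Kalai and Klivans [9] and is central to [2]. We take from [13] its formulation through global relevance, free of any condition on the marginals. Committing to a test as soon as one of its sides has been solved is the principle of Rivest [19] and of Ehrenfeucht and Haussler [8]. The bound on the total influence of a tree by the entropy of its leaves is folklore.

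These ingredients do not combine directly. Greedy commitment needs an exactly realizable target, whereas pruning introduces errors that can be amplified at every level of the recursion. Our main technical contribution is an invariant that confines such errors to the margins of a box, together with operations that preserve it.

## 3 A Relevance Framework for Trees

Classifiers take values in $\{-1,+1\}$. A *threshold tree* over $\mathbb R^d$ is a binary decision tree with tests $x_i<\tau$ or $x_i\le\tau$. An *interval tree* has tests $x_i\in J$, where $J$ is an interval. The *size* of a tree is its number of leaves. Over $\{0,1\}^d$, both notions reduce to ordinary decision trees. Over finite alphabets, a tree that branches on all values of a feature is a threshold tree of the same size.

Throughout, $s\ge2$ and $L=\lceil\log_2 s\rceil$. Arithmetic operations, random draws and membership queries have unit cost.

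### 3.1 Trees on the Solid Cube

Until Theorem 1, we work with the uniform distribution on $[0,1]^d$ and write $\mathrm{dist}(g,h)=\mathbb P[g(x)\ne h(x)]$. Let $\mathcal T_s$ be the set of functions on $[0,1]^d$ computed by threshold trees of size at most $s$. A *reparametrization* is a map $x\mapsto(\varphi_1(x_1),\dots,\varphi_d(x_d))$ in which each $\varphi_i$ is nondecreasing.

**Lemma 1.** Composing a threshold tree, or an interval tree, with a reparametrization gives a tree of the same kind and of no greater size.

*Proof.* Under a nondecreasing map, the preimage of a ray is a ray and the preimage of an interval is an interval. Tests that become constant are deleted. ∎

A *cell* is a pair $(i,J)$, where $i\in[d]$ and $J\subseteq[0,1]$ is a closed interval of length $|J|>0$. We use two reparametrizations repeatedly.

- The *zoom* $g^{i,J}$ is obtained from $g$ by mapping the $i$-th coordinate increasingly and affinely onto $J$.
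- For $K\subseteq[d]$ and $y\in[0,1]^d$, the *frozen* function is $g^{K,y}(x)=g(x_K,y_{[d]\setminus K})$.

By Lemma 1, both preserve $\mathcal T_s$.

### 3.2 Relevance and the Influence of Cells

Following [13], the *global relevance error* of $K\subseteq[d]$ is

$$\mathsf{err}_g(K)=\mathbb P_{x,y}\big[g(x)\neq g(x_K,y_{[d]\setminus K})\big]=\mathbb E_y\big[\mathrm{dist}(g,g^{K,y})\big].$$

The second expression says that freezing the features outside a relevant set changes $g$ little on average. We define the *influence* of feature $i$ as $\mathrm{Inf}_i[g]=\mathsf{err}_g([d]\setminus\{i\})$.

**Lemma 2.** For any $g\in\mathcal T_s$ and any $K\subseteq[d]$,

$$\mathsf{err}_g(K)\le\sum_{i\notin K}\mathrm{Inf}_i[g]\qquad\text{and}\qquad\sum_{i=1}^d\mathrm{Inf}_i[g]\le\ln s\le L.$$

*Proof.* Let $g=\sum_S g^{=S}$ be the orthogonal Efron–Stein decomposition [17, Chapter 8], for which $\mathbb E[g\mid x_K]=\sum_{S\subseteq K}g^{=S}$. As in [13],

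$$\mathsf{err}_g(K)=\tfrac12\Big(1-\big\langle g,\mathbb E[g\mid x_K]\big\rangle\Big)=\tfrac12\sum_{S\not\subseteq K}\|g^{=S}\|_2^2 .$$

In particular, $\mathrm{Inf}_i[g]=\frac12\sum_{S\ni i}\|g^{=S}\|_2^2$. Every $S\not\subseteq K$ contains some $i\notin K$, which gives the first bound.

For the second, the leaf containing $x$ is a box with side lengths $w_1,\dots,w_d$. Resampling $x_i$ leaves this box with probability $1-w_i$, and $\sum_i(1-w_i)\le\ln(1/\prod_i w_i)$. The expectation of the right-hand side over $x$ is the entropy of the leaf, which is at most $\ln s$. ∎

The *influence of a cell*, written $\mathrm{Inf}_{i,J}[g]$, is the probability that $g(x)$ changes when $x_i$ is replaced by an independent uniform point of $J$.

**Lemma 3.** Let $g\in\mathcal T_s$ and $\theta>0$, and divide every feature into $1/p$ consecutive cells of length $p$. At most $L/(\theta p)$ of these $d/p$ cells have influence at least $\theta$.

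*Proof.* For each $i$, we have $\sum_J p\,\mathrm{Inf}_{i,J}[g]=\mathrm{Inf}_i[g]$. Sum over $i$ and apply Lemma 2. ∎

## 4 A Peeling Algorithm

We first introduce the invariant and show that progress is always possible under it. We then present the learner.

Given $\epsilon\in(0,1/2)$, let $\theta$ be the largest power of two not exceeding $\epsilon/(40L^2)$. For $1\le t\le L$ and $0\le\ell\le L$, set

$$\eta=L\theta,\qquad p_t=\theta\,2^{-t-2},\qquad e_\ell=20L(\ell+1)\theta .$$

Note that $\eta\le1/40$ and $e_L\le\epsilon$. The cells of *scale* $t$ are those obtained by dividing every feature into consecutive cells of length $p_t$.

### 4.1 Structure of Simple Functions

A function $g\in\mathcal T_s$ is *$\ell$-simple* if it coincides with a threshold tree of size at most $2^\ell$ on an open box $\prod_i(a_i,1-b_i)$ whose *margins* $a_i,b_i\ge0$ satisfy

$$\sum_{i=1}^d(a_i+b_i)\le(L-\ell)\,\theta .$$

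We call this box the *core*. The learner never knows it. Every $g\in\mathcal T_s$ is $L$-simple, and a $0$-simple function is within distance $\eta$ of a constant.

The first lemma finds a cell on which the tree shrinks. The thinner the cell, the greater the gain.

**Lemma 4.** Let $g$ be $\ell$-simple, with $\ell\ge1$. There exist $t\in[\ell]$, a cell $(i,J)$ of scale $t$, and margins $(a_j,b_j)_{j\ne i}$ of total at most $(L-\ell+1)\theta$, such that $g$ coincides with a threshold tree of size at most $2^{\ell-t}$ on

$$\{x: x_i\in J\text{ and }a_j<x_j<1-b_j\text{ for all }j\neq i\}.$$

In particular, $g^{i,J}$ is $(\ell-t)$-simple.

We call such a cell a *witness* for $g$. The learner cannot recognize witnesses, so it accepts any cell on which a recursive call succeeds. Removing an arbitrary cell could increase the relative width of the margins. To prevent this, we also remove a thin strip at both ends of the feature.

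Formally, for a cell $(i,J)$ of length $p\le1/4$, let

$$M=[2\eta p,\,1-2\eta p],\qquad U=M\setminus J,\qquad F(z)=|U\cap[0,z]|/|U| .$$

Let $\psi:[0,1]\to[0,1]$ be a nondecreasing right inverse of $F$. The function $\mathrm{Peel}(g,i,J)$ is obtained from $g$ by applying $\psi$ to the $i$-th coordinate. It describes $g$ on $\{x_i\in U\}$, with the gap closed and the feature rescaled to $[0,1]$.

**Lemma 5.** For every cell of length $p\le1/4$, we have $1-2p\le|U|\le1-p$. If $g$ is $\ell$-simple, then so is $\mathrm{Peel}(g,i,J)$.

The learner only tries influential cells, so it may miss the witness. In that case, freezing a few random features simplifies the whole function at a small cost in accuracy. The frozen function is again exactly a tree, so the recursive call receives no additional noise.

**Lemma 6.** Let $g$ be $\ell$-simple, with a witness $(i,J)$ of scale $t$ such that $\mathrm{Inf}_{i,J}[g]\le3\theta$. Form $K$ by omitting each feature independently with probability $\theta/L$, and draw $y$ uniformly. With probability at least $\theta p_t/(2L)$, the function $g^{K,y}$ is $(\ell-t)$-simple and $\mathrm{dist}(g,g^{K,y})\le16\theta$.

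### 4.2 Cell Pruning, Peeling, and Freezing

Algorithm 1 combines these operations. All influences and distances are estimated to within $\theta$ from fresh queries. Every function it handles is a known reparametrization of the input, so all queries can be simulated.

> **Algorithm 1:** $\mathrm{Learn}(g,\ell)$
>
> 1. If $\ell=0$, return the constant with the smaller estimated distance to $g$.
> 2. Set $m\leftarrow1$. While $m\ge\theta$, perform the following *round*.
>    - **Pruning and peeling.** For $t=\ell,\ell-1,\dots,1$, and for each cell $(i,J)$ of scale $t$ with estimated influence at least $2\theta$:
>      - Compute $h\leftarrow\mathrm{Learn}(g^{i,J},\ell-t)$.
>      - If the estimate of $\mathrm{dist}(g^{i,J},h)$ is at most $e_{\ell-1}+\theta$, record $(i,J,h)$, set $g\leftarrow\mathrm{Peel}(g,i,J)$ and $m\leftarrow m|U|$, and end the round.
>    - **Freezing** (reached only if no cell was accepted in this round). For each $t\in[\ell]$, draw $n_t=2L/(\theta^3p_t)$ pairs $(K,y)$ as in Lemma 6, and compute $\mathrm{Learn}(g^{K,y},\ell-t)$ for each. Let $h^*$ be the result with the smallest estimated distance to $g$. Return $\mathrm{Assemble}(h^*)$.
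> 3. Return $\mathrm{Assemble}(+1)$.

The procedure $\mathrm{Assemble}$ undoes the recorded peelings in reverse order. Given a record $(i,J,h)$ and a tree $h'$ for the peeled function, it builds the following tree:

- If $x_i\in J$, apply $h$, with $J$ rescaled to $[0,1]$.
- Otherwise, if $x_i\notin M$, output $+1$.
- Otherwise, apply $h'$, with $x_i$ replaced by $F(x_i)$.

By Lemma 1, the result is an interval tree.

The order of the scales matters. Thin cells are numerous but cheap to test, while wide cells are expensive. Since thin cells are tried first, the expensive tests are repeated only after a wide cell has been removed, which cannot happen often.

**Proposition 1.** Let $g\in\mathcal T_s$. With probability at least $9/10$, $\mathrm{Learn}(g,L)$ runs in time $\mathrm{poly}(d)\cdot\theta^{-O(L)}$ and returns an interval tree $h$ of size at most $2\theta^{-6L}$ with $\mathrm{dist}(g,h)\le\epsilon$.

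Every product distribution is the image of the uniform one under a reparametrization. This leads to our main result.

**Theorem 1.** There is an algorithm with the following guarantee. Let $\mathcal D$ be any product distribution on $\mathbb R^d$, and let $f$ be computed by a threshold tree of size at most $s$. Given $s$, parameters $\epsilon,\delta\in(0,1/2)$, samples from $\mathcal D$ and membership queries to $f$, the algorithm returns an interval tree $h$ that satisfies (1) with probability at least $1-\delta$. The size of $h$ is

$$(L/\epsilon)^{O(L)}=s^{O(\log((\log s)/\epsilon))},$$

and the running time is $\mathrm{poly}(d,\ln(1/\delta))\cdot s^{O(\log((\log s)/\epsilon))}$. If $\mathcal D$ is supported on $\{0,1\}^d$, all queries lie in $\{0,1\}^d$ and $h$ is an ordinary decision tree.

*Sketch of proof.* By Lemma 5, the current function remains $\ell$-simple in every round, so it has a witness by Lemma 4. If the witness is influential, some cell is accepted. Otherwise, Lemma 6 lets the freezing step finish the call. Each level of the recursion adds $O(L\theta)$ to the error.

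For the running time, scale $t$ is examined in at most $1/(\theta p_t)$ rounds, and Lemma 3 leaves at most $L/(\theta p_t)$ cells per round. A call at level $\ell$ therefore makes at most $4^t\theta^{-5}$ calls at level $\ell-t$, which gives $\theta^{-O(L)}$ calls in total. Finally, empirical quantile maps transfer the result from the solid cube to $\mathcal D$. Full proofs are in Appendix A. ∎

## 5 A Lower Bound for Biased Features

For an arbitrary classifier $f$, let $\mathrm{opt}_s$ be the least error of a decision tree of size at most $s$. Under the uniform distribution, the algorithm of [2] returns a tree of size $s$ and error $\mathrm{opt}_s+\epsilon$ in almost polynomial time. We show that this guarantee does not extend even to the distribution $\mathcal D_p$ on $\{0,1\}^d$ whose features independently equal $1$ with probability $p$.

The *randomized Exponential Time Hypothesis* states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

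**Theorem 2.** Under the randomized Exponential Time Hypothesis, there are constants $\gamma,C>0$ such that the following holds for every fixed $\epsilon<1/2$. No algorithm that is given $s$, $p$ and membership queries to an arbitrary $f$, and that runs in time

$$\mathrm{poly}(d)\cdot s^{(\log s)/(\log\log s)^C},$$

returns with probability at least $2/3$ a decision tree of size at most $s^{1+\gamma}$ and error at most $\mathrm{opt}_s+\epsilon$ under $\mathcal D_p$. This holds even under the promise that $\mathrm{opt}_s=o(1)$.

The reason is that rare features are cheap to read. With $p\approx d^{-1/2}$, a tree of size $2^{\tilde O(\sqrt d)}$ can read a constant fraction of all features on almost every input. Choosing which features to read then encodes vertex cover on $d$ vertices.

## 6 Limitations and Perspectives

We have shown that almost polynomial proper learning of decision trees needs no assumption on the marginals of a product distribution. Three limitations remain.

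First, Theorem 1 assumes a realizable target and returns a tree of size $s^{O(\log\log s)}$ for constant $\epsilon$. Theorem 2 rules out removing both restrictions together, but does not say whether either can be removed alone.

Second, the learner is proper for Boolean features only. For ordinal and real-valued features, it learns threshold trees by interval trees. Replacing an interval test by two threshold tests duplicates a subtree, and we have no almost polynomial bound on the resulting growth.

Third, independence is used both in Lemma 2 and in the freezing step. It would be interesting to know which dependent distributions admit a similar algorithm. Our constants are not optimized, and we make no claim about practical performance.

## A Technical Appendix: Proofs

### A.1 Structure of Simple Functions

**Proof of Lemma 4.** Let $T$ be a threshold tree of size at most $2^\ell$ that agrees with $g$ on the core. Assign the core to the root. Assign to each child the open box obtained by cutting its parent's box at the tested threshold. We may assume that every threshold lies strictly inside the box of its node, since otherwise the test can be deleted.

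Walk from the root to a leaf, always moving to a child with at least as many leaves as its sibling. At step $r$, call the other child the *exit*. Let $\sigma_r$ be its number of leaves, and let $w_r$ be the length of its box along the tested feature. Then $\sigma_r\le2^{\ell-1}$. The exits have disjoint sets of leaves, so $\sum_r\sigma_r\le2^\ell$. Step $r$ increases the total margin of the current box by exactly $w_r$.

Call an exit *thin* if $w_r<\theta\sigma_r2^{-\ell}$. The thin exits have total length at most $\theta$. There are two cases.

*Some exit is not thin.* Let $r$ be the first such step, and let $i$ be the feature tested there. The current box before this step has total margin at most $(L-\ell+1)\theta$. Set $t=\lfloor\log_2(2^\ell/\sigma_r)\rfloor$. Then $t\in[\ell]$ and $2^{\ell-t-1}<\sigma_r\le2^{\ell-t}$, so

$$w_r\ge\theta\sigma_r2^{-\ell}>\theta2^{-t-1}=2p_t .$$

Hence the open interval of the exit along feature $i$ contains a cell $J$ of scale $t$. On the box of the exit, $g$ agrees with a subtree of size $\sigma_r\le2^{\ell-t}$, as required.

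*Every exit is thin.* Then $g$ is constant on the box of the final leaf, whose total margin is at most $(L-\ell+1)\theta\le\eta$. Each side of this box has length at least $1-\eta>2p_\ell$, so it contains a cell of scale $t=\ell$.

In both cases, $g^{i,J}$ agrees with a tree of size at most $2^{\ell-t}$ on the box with zero margins on feature $i$ and margins $a_j,b_j$ elsewhere. Their total is at most $(L-\ell+1)\theta\le(L-(\ell-t))\theta$. So $g^{i,J}$ is $(\ell-t)$-simple. ∎

**Proof of Lemma 5.** The complement of $U$ contains $J$ and has length at most $p+4\eta p\le2p$. This gives the bounds on $|U|$.

Let $a,b\le\eta$ be the margins of the core on feature $i$, and put $a'=F(a)$ and $b'=1-F(1-b)$. Since $U$ avoids $[0,2\eta p)$,

$$a'\le\frac{\max\{0,\,a-2\eta p\}}{1-2p}\le\frac{a-2ap}{1-2p}=a .$$

By symmetry, $b'\le b$.

If $a'<u<1-b'$, then $F(\psi(u))=u$ and the monotonicity of $F$ give $a<\psi(u)<1-b$. So the reparametrization sends the box with margins $a',b'$ on feature $i$, and unchanged margins elsewhere, into the old core. By Lemma 1, the peeled function lies in $\mathcal T_s$ and agrees on this box with a threshold tree of size at most $2^\ell$. ∎

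**Proof of Lemma 6.** The event that $i\notin K$ and $y_i\in J$ has probability $\theta p_t/L$. We condition on it throughout.

*Distance.* Let $g'$ be $g$ with only feature $i$ frozen, at $y_i$. Then $\mathbb E[\mathrm{dist}(g,g')]=\mathrm{Inf}_{i,J}[g]\le3\theta$. For fixed $y_i$, we have $g'\in\mathcal T_s$, so Lemma 2 gives

$$\mathbb E\big[\mathrm{dist}(g',g^{K,y})\mid y_i\big]=\mathbb E_K\big[\mathsf{err}_{g'}(K\cup\{i\})\big]\le\frac\theta L\sum_{j\neq i}\mathrm{Inf}_j[g']\le\theta .$$

Thus $\mathbb E[\mathrm{dist}(g,g^{K,y})]\le4\theta$. By Markov's inequality, this distance exceeds $16\theta$ with probability at most $1/4$.

*Simplicity.* Let $a_j,b_j$ be the margins given by Lemma 4. With probability at least $1-\eta\ge3/4$, every $j\ne i$ satisfies $a_j<y_j<1-b_j$. Suppose this holds, and consider the box with margins $a_j,b_j$ on the features in $K$ and zero margins elsewhere. Freezing sends this box into the set described in Lemma 4. By Lemma 1, $g^{K,y}$ is $(\ell-t)$-simple.

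Both properties therefore hold with conditional probability at least $1/2$. ∎

### A.2 The Peeling Algorithm

**Proof of Proposition 1.** We stop the algorithm and return a constant if it attempts more than $\theta^{-6L}$ calls. By Lemma 1, every function in every call belongs to $\mathcal T_s$. A call $\mathrm{Learn}(g,\ell)$ is *valid* if its input is $\ell$-simple. The initial call is valid. By Lemma 5, the current function of a valid call is $\ell$-simple in every round.

*The good event.* Each peeling multiplies $m$ by at most $1-p_L$, so a call has at most $\ln(1/\theta)/p_L+1$ rounds. Each round estimates at most $2d/p_L$ influences, and each call gives rise to $O(1)$ distance estimates. Since $1/p_L\le\theta^{-2L}$, there are at most $R=d\,\theta^{-O(L)}$ estimates in total. We use $O(\theta^{-2}\ln R)$ fresh samples for each. By Hoeffding's inequality and a union bound, all are accurate to within $\theta$ with probability at least $19/20$.

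Next, suppose that a valid call reaches the freezing step while its current function has a witness of influence at most $3\theta$. Fix such a witness, of scale $t$. Conditionally on the past, the probability that none of the $n_t$ draws satisfies the conclusion of Lemma 6 is at most

$$\exp\big(-n_t\theta p_t/(2L)\big)=\exp(-\theta^{-2}).$$

Each call has at most one freezing step. Moreover, $6L\ln(1/\theta)\le6L/\theta\le0.15\,\theta^{-2}$. So the probability of any such failure is at most $\exp(-0.85\,\theta^{-2})<1/20$.

From now on, we assume that all estimates are accurate and that no such failure occurs.

*Number of calls.* Consider any call at level $\ell\ge1$, valid or not. A round that examines scale $t$ is either the last round, or it peels a cell of scale at most $t$. In the latter case, it multiplies $m$ by at most $1-p_t$. Since $m\ge\theta$ at the start of each round, scale $t$ is examined in at most

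$$\ln(1/\theta)/p_t+1\le1/(\theta p_t)$$

rounds. Every cell that is tried has true influence at least $\theta$. By Lemma 3, at most $L/(\theta p_t)$ cells of scale $t$ are tried per round. The number of direct calls at level $\ell-t$ is therefore at most

$$\frac{L}{\theta^2p_t^2}+n_t=\frac{16L\,4^t+8L\,2^t}{\theta^4}\le\frac{4^t}{\theta^5}.$$

We claim that a call at level $\ell$ generates at most $\theta^{-6\ell}$ calls, itself included. This is clear for $\ell=0$. For $\ell\ge1$, induction bounds the number by

$$1+\theta^{-6\ell}\sum_{t\ge1}4^t\theta^{6t-5}\le1+8\theta\cdot\theta^{-6\ell}\le\theta^{-6\ell}.$$

In particular, the algorithm is never stopped early.

*Size and time.* Each record contributes the leaves of its subtree and one more leaf. By induction, a call that generates $Q$ calls returns a tree with at most $2Q-1$ leaves. Each simulated query composes $\theta^{-O(L)}$ explicit reparametrizations. The total time is thus $\mathrm{poly}(d)\cdot\theta^{-O(L)}$.

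*Accuracy.* We prove by induction on $\ell$ that a valid call returns a tree within distance $e_\ell$ of its input. For $\ell=0$, the input is constant on a box of volume at least $1-\eta$. The estimates identify this constant, and the error is at most $\eta\le e_0$.

Let $\ell\ge1$. Write $m_r$ for the value of $m$ before round $r$. It is the volume of the part of the call's cube that has not yet been removed. We bound the error on each part.

1. Suppose that round $r$ peels a cell of length $p$. The accepted tree has conditional error at most $e_{\ell-1}+2\theta$ on the cell. The two strips have relative volume $4\eta p$. Since $m_r-m_{r+1}\ge m_rp$, the error on the removed part is at most
$$m_rp\,(e_{\ell-1}+2\theta+4\eta)\le(m_r-m_{r+1})(e_{\ell-1}+6L\theta).$$

2. Suppose that round $r$ reaches the freezing step. Let $(i,J)$ be a witness for the current function, of scale $t$. If this cell had been tried, its recursive call would have been valid by Lemma 4. That call would have returned a tree of error at most $e_{\ell-t}\le e_{\ell-1}$, and the cell would have been accepted. So it was not tried, and its influence is at most $3\theta$.

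   On the good event, some frozen function is then within $16\theta$ of the current function and gives a valid call at a level below $\ell$. The resulting tree is within $e_{\ell-1}+16\theta$ of the current function. Selection by estimated distance loses at most $2\theta$. The error on the remaining part is at most $m_r(e_{\ell-1}+18\theta)$.

3. If instead the loop ends because $m<\theta$, the error on the remaining part is less than $\theta$.

The volumes of these parts sum to $1$. The total error is therefore at most $e_{\ell-1}+18L\theta+\theta\le e_\ell$. For the initial call, this is $e_L\le\epsilon$. ∎

**Proof of Theorem 1.** Let $S=(L/\epsilon)^{O(L)}$ be the size bound of Proposition 1 at accuracy $\epsilon/16$. We first describe a procedure that reaches error $\epsilon/2$ with probability at least $1/2$.

*Empirical marginals.* Put $\xi=\epsilon/(8d(s+2S))$ and draw $n=\lceil\ln(20d)/(2\xi^2)\rceil$ samples from $\mathcal D$. Let $\hat F_i$ be the empirical distribution function of feature $i$, and let $\hat{\mathcal D}$ be the product of the empirical marginals. The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that $\hat F_i$ is uniformly within $\xi$ of the true distribution function, except with probability at most $2e^{-2n\xi^2}$. So with probability at least $9/10$, the probability of every interval, on every feature, is preserved to within $2\xi$.

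Let $h$ be any interval tree of size at most $S$. On each axis-parallel line, the set $\{f\ne h\}$ is a union of at most $s+2S$ disjoint intervals. Replacing the marginals one at a time gives

$$\big|\mathbb P_{\mathcal D}[f\neq h]-\mathbb P_{\hat{\mathcal D}}[f\ne h]\big|\le2d(s+2S)\xi=\epsilon/4. \tag{2}$$

*Learning on the cube.* Let $q=(q_1,\dots,q_d)$, where $q_i$ is the quantile function of $\hat F_i$, with values among the observed values of feature $i$. By Lemma 1, $g=f\circ q$ belongs to $\mathcal T_s$. By Proposition 1, with probability at least $9/10$ we obtain an interval tree $h_0$ of size at most $S$ with $\mathrm{dist}(g,h_0)\le\epsilon/16$.

*Returning to the original features.* Draw $v\in[0,1]^d$ uniformly, and define

$$u_i(z)=\hat F_i(z^-)+v_i\big(\hat F_i(z)-\hat F_i(z^-)\big).$$

Each $u_i$ is nondecreasing on $\mathbb R$, so $h=h_0\circ u$ is an interval tree of size at most $S$. When $x\sim\hat{\mathcal D}$ and $v$ are independent, $u(x)$ is uniform on $[0,1]^d$ and $q(u(x))=x$ almost surely. Hence

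$$\mathbb E_v\big[\mathbb P_{\hat{\mathcal D}}[f\ne h]\big]=\mathrm{dist}(g,h_0)\le\epsilon/16 .$$

By Markov's inequality, $\mathbb P_{\hat{\mathcal D}}[f\ne h]\le\epsilon/4$ with probability at least $3/4$. Together with (2), the error under $\mathcal D$ is at most $\epsilon/2$ with probability at least $1-\frac1{10}-\frac1{10}-\frac14>\frac12$.

*Confidence.* Run the procedure $\lceil\log_2(2/\delta)\rceil$ times independently. Using fresh samples, estimate all errors to within $\epsilon/4$, with total failure probability at most $\delta/2$. Return the tree with the smallest estimate. It satisfies (1) with probability at least $1-\delta$, within the stated time.

If $\mathcal D$ is supported on $\{0,1\}^d$, then $q$ takes values in $\{0,1\}^d$. On this domain, each interval test is either constant or a literal, so $h$ is an ordinary decision tree. ∎

### A.3 The Lower Bound

We use three published results.

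- By the sparsification lemma [10], the hypothesis excludes time $2^{o(n)}$ for 3-CNF formulas with $n$ clauses.
- Dinur's short PCPs [7] map such a formula, in polynomial time, to one with $n\,\mathrm{polylog}(n)$ clauses. The new formula is satisfiable if the original is, and otherwise every assignment violates a constant fraction of its clauses.
- The reductions of [18] bound the number of occurrences of each variable and then pass to bounded-degree vertex cover, with linear growth and a constant gap. We use the graph with one triangle per clause and edges between opposite literals.

Together, they give constants $\Delta,C_0$ and $\gamma\in(0,1)$ with the following property. For graphs with $d$ vertices and maximum degree at most $\Delta$, and for $k=2d/3$, no bounded-error algorithm running in time $2^{d/(\log d)^{C_0}}$ distinguishes these two cases:

- **Yes:** some vertex cover has size $k$.
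- **No:** every vertex cover has size greater than $(1+8\gamma)k$.

**Proof of Theorem 2.** Given such a graph $([d],E)$, let $p$ be a power of two with $(\log d)/\sqrt d\le p<2(\log d)/\sqrt d$. Define

$$f(x)=(-1)^{\sum_{\{u,v\}\in E}x_ux_v},\qquad \mu=pk,\qquad s=\big\lceil p^{-(1+\gamma)\mu}\big\rceil .$$

Queries to $f$ take polynomial time. As $d\to\infty$, we have $p\to0$, $\mu\to\infty$ and $\log s=\Theta(\sqrt d\,\log^2 d)$.

*Yes case.* Let $r=\lceil(1+\gamma/2)\mu\rceil$. Consider the tree that reads the $k$ features of a vertex cover, and outputs $+1$ as soon as it has seen $r$ ones. If it sees fewer, it also reads the neighbors of the cover vertices with value $1$. This determines every product $x_ux_v$ with $\{u,v\}\in E$, and the tree outputs $f(x)$.

For large $d$, its size is at most

$$2^{\Delta r}\sum_{j\le r}\binom kj\le2^{\Delta r}(ek/r)^r\le(2^\Delta e/p)^r\le s .$$

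Its error is at most $\mathbb P[\mathrm{Bin}(k,p)\ge r]=o(1)$. Thus $\mathrm{opt}_s=o(1)$.

*No case.* Let $h$ be any tree of size at most $s^{1+\gamma}$, which is at most $p^{-(1+3\gamma)\mu}$ for large $d$. We may assume that no path tests a feature twice. Put $D=\lfloor(1+6\gamma)k\rfloor$.

The nodes at depth $D$ correspond to distinct answer strings in $\{0,1\}^D$. A node whose string has $j$ ones is reached with probability $p^j(1-p)^{D-j}$. There are no more such nodes than leaves. Hence the probability of reaching depth $D$ is at most

$$\mathbb P\big[\mathrm{Bin}(D,p)<(1+4\gamma)\mu\big]+p^{-(1+3\gamma)\mu}\,p^{(1+4\gamma)\mu}=o(1).$$

Now fix a leaf of depth less than $D$. More than $2\gamma k$ edges have neither endpoint tested on its path. Otherwise, adding one endpoint of each such edge to the tested vertices would give a cover of size at most $(1+8\gamma)k$. Among these edges, a greedy choice yields an induced matching with at least $\gamma k/\Delta^2$ edges, since each chosen edge excludes at most $2\Delta^2$ edges, itself included.

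Condition on all features outside this matching, consistently with the leaf. Up to a fixed sign, $f$ becomes a product of independent factors

$$(-1)^{x_ux_v+\alpha_ux_u+\alpha_vx_v},\qquad \alpha_u,\alpha_v\in\{0,1\},$$

one for each edge of the matching. Each factor is nonconstant, and each value of $(x_u,x_v)$ has probability at least $p^2$. So the mean of each factor is at most $1-2p^2$ in absolute value. It follows that

$$\big|\mathbb E[f\mid\text{leaf}]\big|\le\exp(-2p^2\gamma k/\Delta^2)=o(1),$$

uniformly over these leaves. Thus $h$ has error at least $1/2-o(1)$.

*Conclusion.* Run the supposed learner on $f$, stopping it if it exceeds its time bound. Accept if it returns a tree of size at most $s^{1+\gamma}$ whose estimated error is below $(\epsilon+1/2)/2$. With a constant number of repetitions, this distinguishes the two cases with bounded error. The logarithm of the running time is

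$$O\!\left(\frac{(\log s)^2}{(\log\log s)^C}+\log d\right)=O\!\left(\frac{d}{(\log d)^{C-4}}\right).$$

For $C=C_0+5$, this contradicts the hardness of the vertex cover problem above. ∎
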